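# Nonparametric Empirical Bayes Inference under Unknown Publication Bias with Unequal and Unknown Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical Bayes methods learn a prior from parallel studies, but the available studies have often passed a significance filter. When variances are treated as known, an unknown filter cannot be separated from dependence between effects and variances. We show that the two can be separated when the variances are estimated. Suppose that each study has a variance estimate on $k$ degrees of freedom and is reported with a probability that is an arbitrary unknown function of its $t$-statistic. Then the joint prior of means and variances, the selection function up to scale, and the full posterior are identified whenever $\mathbb E\sigma^{-(k+1)}<\infty$. No lower moment suffices. For compactly supported priors, a conditional likelihood estimator based on $n$ reported studies has regret $n^{-1+o(1)}$, even if only significant results are reported. With growing degrees of freedom, this rate is attainable if and only if $k=o(\log n)$. We also obtain exact minimax rates for the null distribution of reported $p$-values, and a test for publication bias that allows any dependence between means and variances.

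## 1 Introduction

Since Robbins (1956), empirical Bayes methods have used a collection of estimation problems to learn the prior that each of them needs. In the normal means model, Tweedie's formula reduces this task to learning the marginal density of the data (Efron, 2011), and the resulting rules can have nearly parametric regret (Jiang and Zhang, 2009).

Recent work carries this program to the model
$$
x_i\mid\theta_i,\sigma_i\sim N(\theta_i,\sigma_i^2),\qquad s_i^2\mid\theta_i,\sigma_i\sim\sigma_i^2\chi_k^2/k,\qquad(\theta_i,\sigma_i)\sim G,\tag{1}
$$
where the joint prior $G$ is unspecified (Gu and Koenker, 2017). Banerjee et al. (2020) gave a Tweedie formula under precision-weighted loss. Ho (2025) gave one under squared error, with nearly parametric regret bounds. Zhao and Sugasawa (2026), whose paper is our starting point, showed that the marginal density of $(x_i,s_i^2)$ yields the posterior moment generating function (MGF), and hence the whole posterior, under any dependence between $\theta_i$ and $\sigma_i$.

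These results require a sample from the marginal density. In a published literature, or a list of reported genes, a unit is instead seen with some probability $\omega(x_i/s_i)$. Such selection leaves each posterior unchanged (Dawid, 1994), but it distorts the density from which the posterior is learned. Hedges (1992) treated the problem with parametric models. Andrews and Kasy (2019) identified $\omega$ nonparametrically, using either replication studies or independence of effects and standard errors.

Independence is hard to defend, because investigators choose their precision with the likely effect in mind (Faridani, 2024). Methods that do without it restrict $\omega$ instead. They give it a parametric form (Faridani, 2024; Vu and Faridani, 2026), make it a step function within a normal model (Cai et al., 2026), or require it to be constant on a known set (Chen et al., 2025). These approaches treat standard errors as known, and under that convention some restriction is unavoidable (Remark 1).

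Our main finding is that model (1) needs neither independence nor a model for $\omega$. Let $q$ be the density of the reported pairs, and define
$$
F(x,s^2)=\lim_{\rho\downarrow0}\frac{\rho^{k-2}\,q(x,s^2)}{q(\rho x,\rho^2s^2)}.\tag{2}
$$
The selection function cancels because rescaling does not change the $t$-statistic. In the limit, the denominator contributes only a constant factor. The reason is that, given a small value of $x^2+ks^2$, the $t$-statistic has nearly its null distribution, whatever the true effect. We show that $F$ determines the prior and the posterior, and we find the sharp moment condition for this conclusion.

The second contribution is quantitative. Formula (2) uses a region with few observations, as identification at infinity does (Chamberlain, 1986), which suggests slow rates. We prove that the Bayes estimator and the posterior MGF can nevertheless be estimated at nearly parametric rates. The price of unknown selection appears in the degrees of freedom: the number of studies needed in the worst case is $e^{\Theta(k)}$.

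Section 2 treats identification, and Section 3 treats estimation and regret. Section 4 covers posterior distributions and testing, and Section 5 concludes. All proofs are in the Supplementary Material.

## 2 Model with Unknown Variances and Unknown Selection

Let $k\ge1$ be an integer. Studies are drawn independently from (1), with $x$ and $s^2$ independent given $(\theta,\sigma)$. Given all these variables, a study is reported with probability $\omega(t)$, where $t=x/s$ and $\omega:\mathbb R\to[0,1]$ is measurable. Write $f_G$ for the marginal density of $(x,s^2)$ before selection, and assume $\bar\omega=\mathbb E\,\omega(t)>0$. We observe $n$ independent pairs with density
$$
q(x,s^2)=\omega(x/s)f_G(x,s^2)/\bar\omega .
$$
The number of unreported studies is unknown.

It is helpful to use polar coordinates. Put
$$
d=k+1,\qquad r=(x^2+ks^2)^{1/2},\qquad c=x/r=t/(k+t^2)^{1/2}.
$$
Since $c$ is increasing in $t$, we also regard $\omega$ as a function of $c$. If $z\sim N(\theta e_1,\sigma^2I_d)$, then $(z_1,|z|)$ has the law of $(x,r)$. The marginal density of $z$ is
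$$
m_G=\int(2\pi\sigma^2)^{-d/2}e^{-|z-\theta e_1|^2/(2\sigma^2)}\,dG=\int e^{ux-vr^2/2}\,d\nu_G(u,v).\tag{3}
$$
Here $(u,v)=(\theta/\sigma^2,1/\sigma^2)$, and $\nu_G$ is the image of the measure $(2\pi\sigma^2)^{-d/2}e^{-\theta^2/(2\sigma^2)}dG$. We view $m_G$ as a function of $z$, of $(x,s^2)$ or of $(c,r)$, and write $m_G(0)$ for its value at $z=0$. Up to a constant depending on $k$, we have $f_G=s^{k-2}m_G$. The posterior MGF is
$$
M_G(b\mid x,s^2)=\mathbb E_G\big(e^{b_1\theta/\sigma^2+b_2/\sigma^2}\mid x,s^2\big).
$$

**Theorem 2.1.** *Suppose that $\mathbb E_G\sigma^{-(k+1)}<\infty$.*

1. *The selection function satisfies $\omega(t)\propto\lim_{\rho\downarrow0}\rho^{2-k}q(\rho t,\rho^2)$, with a positive finite constant of proportionality.*

2. *Wherever $\omega(x/s)>0$, the limit (2) exists and equals $m_G/m_G(0)$. Moreover,*
$$
M_G(b\mid x,s^2)=\frac{F\big(x+b_1,\ s^2-(2b_1x+b_1^2+2b_2)/k\big)}{F(x,s^2)}
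$$
*whenever $q$ is positive at both arguments of $F$.*

3. *Let $(G',\omega')$ be any pair, with no moment condition, and let $q'$ be its reported density. If $q'=q$ almost everywhere, then $G'=G$ and $\omega'\propto\omega$ almost everywhere. For $G'=G$, it is enough that $q'$ and $q$ be positive and proportional on some set of positive Lebesgue measure.*

Part 2 is the MGF identity of Zhao and Sugasawa (2026) with the selection removed. By part 3, identification does not require data near the origin. It survives additional filters, such as a threshold on $|x|$, provided that the reporting probability is a positive function of $t$ alone on some region.

The order $k+1$ cannot be lowered.

**Proposition 2.2.** *For every $0<\beta<k+1$, there are two pairs $(G,\omega)$, with $\mathbb E_G\sigma^{-\beta}<\infty$ and $1/2\le\omega\le1$, that have the same reported density and different posteriors.*

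**Remark 1.** Suppose instead that $\sigma$ is observed and selection acts on $x/\sigma$. Let $\theta/\sigma$ be independent of $\sigma$ and take the values $-1,0,1$ in proportions $1:(1+\epsilon):1$. Changing $\epsilon$ multiplies the joint density of $(x,\sigma)$ by a function of $x/\sigma$ that is bounded away from zero and infinity. Selection can cancel this factor, so identification fails for every law of $\sigma$. In model (1), the sampling noise in $s$ is what separates the filter from the prior.

**Remark 2.** Part 1 does not need normality. If $x$ and $s$ are the mean and standard error of $k+1$ replicates, it suffices that their joint marginal density be continuous and positive at the origin. Indeed, $f_G/s^{k-2}$ is then proportional to an average of that density over a sphere, which shrinks to the origin as $r\downarrow0$.

## 3 Tweedie's Formula under Unknown Selection

### 3.1 Bayes estimator under weighted loss

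Under the loss $\sigma^{-2}(\hat\theta-\theta)^2$, the Bayes estimator is
$$
\delta_G=\frac{N_G}{D_G},\qquad N_G=\int u\,e^{ux-vr^2/2}d\nu_G,\qquad D_G=\int v\,e^{ux-vr^2/2}d\nu_G .
$$
In the coordinates $(x,s^2)$, the partial derivatives of (3) are $N_G-xD_G$ and $-kD_G/2$. Theorem 2.1 therefore gives
$$
\delta_G(x,s^2)=x-\frac{kF_x(x,s^2)}{2F_{s^2}(x,s^2)}
$$
on the interior of $\{q>0\}$. This Tweedie formula involves only the reported density, and it holds however irregular $\omega$ is.

### 3.2 Estimation by conditional likelihood

Fix $T>0$, $S>1$, $0<\underline\omega\le1/2$ and $t_0\in[-\infty,\infty)$. Let
$$
\mathcal G=\{G:\ |\theta|\le T,\ 1\le\sigma\le S\ \text{a.s.}\},\qquad
\mathcal W=\{\omega:\ \omega(t)\ge\underline\omega\ \text{ for all }t>t_0\}.
$$
The value 1 in the lower bound for $\sigma$ is a choice of units. For finite $t_0$, the class $\mathcal W$ allows every result with $t\le t_0$ to be suppressed. Throughout, $C$ denotes a constant that may depend on $(T,S,\underline\omega,t_0)$ and on a stated exponent $\gamma$, but not on $n$ or $k$. A constant $C_k$ may also depend on $k$.

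Write Lebesgue measure on $\mathbb R^d$, in the coordinates $(c,r)$, as $\kappa(dc)\lambda(dr)$. Here $\kappa$ is the null distribution of $c$, with density proportional to $(1-c^2)^{(d-3)/2}$, and $\lambda(dr)=|\mathbb S^{d-1}|r^{d-1}dr$. Among reported studies, the conditional density of $r$ given $c$ with respect to $\lambda$ is
$$
p_G(r\mid c)=\frac{m_G(c,r)}{Z_G(c)},\qquad Z_G(c)=\int m_G(c,r)\,\lambda(dr).
$$
It does not involve $\omega$. We define
$$
\hat G\in\operatorname*{arg\,max}_{G\in\mathcal G}\ \prod_{i=1}^np_G(r_i\mid c_i).
$$
A maximizer exists by weak compactness, and any measurable choice will do. Conditioning on the variable that drives selection is a familiar device for missing data (Tang et al., 2003). The question here is how much information survives the conditioning.

Write $H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$.

**Theorem 3.1.** *Let $G\in\mathcal G$, $\omega\in\mathcal W$, $n\ge2$ and $\gamma>0$. With probability at least $1-1/n$,*
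$$
H^2(f_{\hat G},f_G)\le C^kn^{-1+\gamma}.
$$
*If $t_0=-\infty$, the right side may be replaced by $C_k(\log n)^{(k+1)/2+3}/n$.*

The distance is between the densities before selection, so it includes regions from which nothing is reported.

### 3.3 Regret bounds

Let $(\theta,\sigma,x,s^2)$ be a new draw from (1), and let $\hat\theta$ be a function of $(x,s^2)$ and the $n$ reported pairs. As in Zhao and Sugasawa (2026), its regret is
$$
\operatorname{Regret}(\hat\theta)=\mathbb E\,\frac{(\hat\theta-\theta)^2-(\delta_G-\theta)^2}{\sigma^2}
=\mathbb E\int(\hat\theta-\delta_G)^2D_G\,dz.\tag{4}
$$
Let $\mathcal R_{n,k}=\inf_{\hat\theta}\sup_{G\in\mathcal G,\,\omega\in\mathcal W}\operatorname{Regret}(\hat\theta)$.

**Theorem 3.2.** *Let $n\ge2$ and $k\ge1$.*

1. *For every $\gamma>0$,*
$$
C^{-1}\min\Big\{1,\frac{e^{k/C}}n\Big\}\le\mathcal R_{n,k}\le C^kn^{-1+\gamma}.
$$

2. *If $t_0=-\infty$, then*
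$$
C_k^{-1}\frac{(\log n)^{(k+1)/2}}n\le\mathcal R_{n,k}\le C_k\frac{(\log n)^{(k+1)/2+10}}n .
$$

*The estimator $\delta_{\hat G}$ attains both upper bounds. The lower bounds hold even if $\omega$ is known to be even and to take values in $[1/2,1]$.*

Part 1 immediately gives the following.

**Corollary 3.3.** *Let $k$ depend on $n$. Then $\mathcal R_{n,k}=n^{-1+o(1)}$ if and only if $k=o(\log n)$. The minimax regret tends to zero if $k\le C^{-1}\log n$, and it is bounded away from zero if $k\ge C\log n$.*

The corollary locates the transition from Theorem 2.1 to the nonidentified model of Remark 1. The exponential cost is due to selection. When $\omega\equiv1$, the proofs of Lemmas S2 and S4 give regret at most $C(k+\log n)^3(\log n)^7/n$ for the ordinary maximum likelihood estimator over $\mathcal G$.

**Remark 3.** On these classes, $\bar\omega\ge C^{-1}$. The upper bounds therefore also hold when the new study is conditioned on being reported. Fitting $\hat G$ without unit $i$ gives the same bounds for the average regret over the reported units.

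## 4 Posterior and Null Distribution Approximation

### 4.1 Posterior distribution and confidence intervals

Zhao and Sugasawa (2026) reconstruct the posterior from values of its MGF on a bounded set, and leave the theory of that procedure open. The next result controls the error in those values, also under selection.

**Theorem 4.1.** *Let $G\in\mathcal G$ and $\omega\in\mathcal W$.*

1. *For every $b_0,\gamma>0$, with $C$ depending also on $b_0$,*
$$
\mathbb E\iint\sup_{|b|\le b_0}\{M_{\hat G}(b\mid x,s^2)-M_G(b\mid x,s^2)\}^2f_G\,dx\,ds^2\le C^kn^{-1+\gamma}.
$$

2. *Fix $k$, $G$ and $(x,s^2)$, and suppose that the prior law of $\theta$ has no atoms. Then the posterior distribution function of $\theta$ under $\hat G$ converges uniformly, in probability, to that under $G$.*

In the setting of part 2, the posterior coverage of the equal-tailed interval computed from $\hat G$ tends to its nominal level. Posterior probabilities of interval and one-sided null hypotheses are also estimated consistently.

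### 4.2 Hypothesis testing

Suppose now that $\omega$ is even, so that selection acts on the two-sided $p$-value $P$. For a reported study with $\theta=0$, the distribution function of $P$ is
$$
\Omega(\alpha)=\frac{\int I(P\le\alpha)\,\omega\,d\kappa}{\int\omega\,d\kappa}.
$$
Thus $\Omega(\alpha)$ is the true size of a nominal level-$\alpha$ test after selection, and $\Omega(P)$ is a valid corrected $p$-value.

We estimate $\Omega$ with a flat-top kernel (Politis and Romano, 1999). Let $K$ be a real even Schwartz function whose Fourier transform equals 1 on $[-1,1]$, and which satisfies $K(\rho)=O(|\rho|^k)$ at zero. To construct one, adjust a smooth, even, compactly supported transform outside $[-1,1]$ so that its moments of orders $0,\dots,k-1$ vanish. For $B\ge1$, put
$$
W_i=\frac{K(Br_i)}{(Br_i)^k},\qquad
\hat\Omega(\alpha)=\frac{\sum_iW_iI(P_i\le\alpha)}{\sum_iW_i},\qquad
\hat n=\frac{(\sum_iW_i)^2}{\sum_iW_i^2}.
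$$
We truncate $\hat\Omega$ to $[0,1]$ and set it to zero if its denominator vanishes. To allow unbounded parameters, fix $A_0>(2\pi)^{d/2}$ and define
$$
\mathcal G_\beta=\{G:\ \mathbb E_G\sigma^{-\beta}\le A_0,\ m_G(0)\ge1/A_0\}.
$$

**Theorem 4.2.** *Fix $k$ and $0<\alpha<1$, and let $\omega$ range over the even functions in $\mathcal W$.*

1. *Over $\mathcal G$, the minimax mean squared error for $\Omega(\alpha)$ has exact order $(\log n)^{(k+1)/2}/n$. It is attained with $B=\sqrt{\log n}$.*

2. *Over $\mathcal G_\beta$ with $\beta>k+1$, it has exact order $n^{-2(\beta-k-1)/(2\beta-k-1)}$. It is attained with $B=n^{1/(2\beta-k-1)}$.*

3. *Fix $\omega$ with $0<\Omega(\alpha)<1$, and fix any prior under which $\sigma$ is bounded away from zero. With $B=\log n$,*
$$
\hat n^{1/2}\{\hat\Omega(\alpha)-\Omega(\alpha)\}\Longrightarrow N\big(0,\ \Omega(\alpha)\{1-\Omega(\alpha)\}\big).
$$

The exponent in part 2 vanishes exactly at the identification threshold of Section 2. Without selection, $\Omega(\alpha)=\alpha$, so part 3 provides a test for publication bias. Unlike that of funnel-plot regression (Egger et al., 1997), its asymptotic level is unaffected by dependence between effects and variances.

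## 5 Concluding Remarks

Estimated standard errors separate selection on significance from dependence between effects and precision. For fixed degrees of freedom and compactly supported priors, this separation costs only a subpolynomial factor in regret. The worst-case cost grows exponentially with the degrees of freedom, so the results are most relevant to large collections of small experiments.

The two bounds in Theorem 3.2(2) differ by a factor $(\log n)^{10}$, and we have not determined the exact logarithmic power. The estimator $\hat G$ uses known bounds on the support of the prior. Its log-likelihood is a difference of concave functions, and we give no computational guarantee for maximizing it.

## Supplementary Material

### S.1 Identification

For a measure $\nu$, write $\mathcal L\nu=\int e^{ux-vr^2/2}d\nu$. Gaussian integration gives
$$
\int\mathcal L\nu\,dz=(2\pi)^{d/2}\int v^{-d/2}e^{u^2/(2v)}\,d\nu .
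$$
When this quantity is finite and positive, $\nu$ is a multiple of $\nu_G$ for the prior $G$ proportional to $v^{-d/2}e^{u^2/(2v)}d\nu$. We say that $\nu$ *generates* $G$.

**Proof of Theorem 2.1.** By dominated convergence, $m=m_G$ is bounded, continuous and positive on $\mathbb R^d$. Since
$$
q(\rho x,\rho^2s^2)\propto\omega(x/s)(\rho s)^{k-2}m(\rho z),
$$
part 1 and the formula for $F$ follow. Multiplying the integrand in (3) by $e^{b_1u+b_2v}$ replaces $(x,r^2)$ by $(x+b_1,r^2-2b_2)$. This proves part 2.

For part 3, put $m'=m_{G'}$. The inequality $|z-\theta e_1|^2\ge ks^2$ shows that (3) is finite whenever $s>0$, for every prior. Being Laplace transforms, $m$ and $m'$ are therefore positive and real analytic on $(c,r)\in(-1,1)\times(0,\infty)$.

By assumption, $m'/m$ is a function of $c$ on a set of positive measure. By Fubini's theorem and analyticity in $r$, it is constant in $r$ for a set of values of $c$ of positive measure. The analytic function $\partial_r(m'/m)$ thus vanishes on a set of positive measure, and so vanishes identically. Hence $m'=A(c)m$ everywhere, and
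$$
m'(c,r)\to A(c)m(0)\qquad(r\downarrow0).
$$

Taking $c=0$ and using monotone convergence shows that $\nu_{G'}$ is finite. Given any $c\in(-1,1)$, choose $a>1$ with $a|c|<1$. Then
$$
\int\big(e^{ucr-vr^2/2}\big)^{a^2}d\nu_{G'}=m'(ac,ar)
$$
stays bounded as $r\downarrow0$. By uniform integrability, $m'(c,r)$ tends to the total mass of $\nu_{G'}$, which does not depend on $c$. So $A$ is constant, and it equals 1 because $m$ and $m'$ are densities. Uniqueness of Laplace transforms gives $G'=G$. If $q'=q$, it follows that $\omega'\propto\omega$. ∎

**Proof of Proposition 2.2.** Fix $v_0>0$, $0<u_0\le1$ and $0<a<d$. For $j=-1,0,1$, let $\nu^{(j)}$ be the image of $\xi^{a-1}d\xi$ on $(0,\infty)$ under $\xi\mapsto(ju_0\xi,\ v_0+\xi^2)$. A change of variables gives
$$
\mathcal L\nu^{(j)}=e^{-v_0r^2/2}r^{-a}\Psi(ju_0c),\qquad\Psi(y)=\int_0^\infty e^{y\xi-\xi^2/2}\xi^{a-1}d\xi .
$$
For $0\le\epsilon\le1$, put $\nu_\epsilon=\nu^{(-1)}+(1+\epsilon)\nu^{(0)}+\nu^{(1)}$. Then
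$$
\mathcal L\nu_\epsilon=\{1+\epsilon\psi(c)\}\,\mathcal L\nu_0,\qquad
\psi(c)=\frac{\Psi(0)}{\Psi(-u_0c)+\Psi(0)+\Psi(u_0c)}\in(0,1).\tag{S1}
$$
Since $u^2/v\le1$ on its support, $\nu_\epsilon$ generates a prior $G_\epsilon$. This prior has $\mathbb E\sigma^{-\beta}<\infty$ if $a<d-\beta$. With $\omega_\epsilon=1/(1+\epsilon\psi)$, the reported density does not depend on $\epsilon$. The posterior odds of $\theta=0$, however, are proportional to $1+\epsilon$. ∎

### S.2 Extrapolation of entire functions

The next lemma uses the standard method of extrapolating a truncated expansion; see, for example, Demanet and Townsend (2019). Write $\|g\|_R=\sup_{|\zeta|\le R}|g(\zeta)|$, with $\zeta$ complex.

**Lemma S1.** *Let $I\subset[-b,b]$ be an interval of positive length, and let $\gamma>0$. There are constants $R$ and $C$, depending only on $(I,b,\gamma)$, such that every entire function $g$ and every $0<\epsilon\le1/2$ satisfy*
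$$
\sup_{[-b,b]}|g|\le C\epsilon^{-\gamma}\Big(\int_I|g|+\epsilon\|g\|_R\Big).\tag{S2}
$$
*Also, with an absolute constant $C$,*
$$
|g'(0)|^2\le C\log^6(1/\epsilon)\Big(\int_0^1|g|^2+\epsilon^2\sup_{|\zeta|\le2}|g(\zeta)|^2\Big).\tag{S3}
$$

*Proof.* Let $g_J$ be the Taylor polynomial of degree $J$. If $R\ge2b$, Cauchy's estimates give $|g-g_J|\le(b/R)^J\|g\|_R$ on $[-b,b]$. Expanding $g_J$ in the Legendre polynomials of $I$ gives
$$
\sup_{[-b,b]}|g_J|\le C_1^{J+1}\int_I|g_J|,\qquad C_1=C_1(I,b).
$$
Choose $R\ge 2b$ with $\gamma\log(R/b)\ge\log C_1$, and take $J=\lceil\log(1/\epsilon)/\log(R/b)\rceil$. This proves (S2).

For (S3), use the same choice of $J$ with $b=1$ and $R=2$. The $j$th orthonormal Legendre polynomial on $[0,1]$ has derivative of modulus $j(j+1)\sqrt{2j+1}$ at zero. Hence $|g'(0)|^2=|g_J'(0)|^2\le CJ^6\int_0^1|g_J|^2$, and (S3) follows. ∎

### S.3 Proof of Theorem 3.1

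For $G\in\mathcal G$, the measure $\nu_G$ is supported on $\{|u|\le T,\ S^{-2}\le v\le1\}$ and has mass in $[C^{-d},1]$. Thus, for $-1\le c\le1$,
$$
C^{-d}e^{-Tr-r^2/2}\le m_G(c,r)\le m^*(r):=e^{Tr-r^2/(2S^2)}.
$$
Gaussian integration gives
$$
C^{-d}\le Z_G(c)\le C^d,\qquad\int_{r>r_0}m^*d\lambda\le C^de^{-r_0^2/(4S^2)}.\tag{S4}
$$
Both $m_G$ and $Z_G$ are entire. For complex $|c|\le R$ and real $r\ge0$,
$$
|m_G(c,r)|\le e^{TRr}m_G(0,r),\qquad|Z_G(c)|\le C(R)^d.\tag{S5}
$$

Let $Q(dc)=\omega Z_G\,\kappa(dc)/\bar\omega$ be the law of a reported $c$. For $G'\in\mathcal G$, define
$$
h(c)^2=\int\big\{p_{G'}(r\mid c)^{1/2}-p_G(r\mid c)^{1/2}\big\}^2\lambda(dr),\qquad
h_Q(G',G)^2=\int h^2\,dQ .
$$
We first bound $h_Q(\hat G,G)$ by the bracketing method (Wong and Shen, 1995; Ghosal and van der Vaart, 2001).

**Lemma S2.** *With probability at least $1-1/n$, $h_Q(\hat G,G)^2\le C(d+\log n)^3/n$.*

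*Proof.* Put $L=d+\log n$ and $\eta=(3n)^{-1}\inf_{G',c}Z_{G'}(c)\ge e^{-CL}$. By (S4), we can choose $r_0^2\le CL$ with $\int_{r>r_0}m^*d\lambda\le\eta/2$. The ball of radius $r_0$ has volume at most $e^{r_0^2}\pi^{d/2}$. Hence
$$
\eta':=\min\{1,\ \eta/(2\lambda[0,r_0])\}\ge e^{-CL}.
$$

On this ball, $|ux-vr^2/2|\le CL$. Expanding the exponential in (3) therefore approximates every $m_{G'}$, within $\eta'/4$, by a polynomial in $(x,r^2)$ of degree at most $CL$. These polynomials are bounded by 2 on the ball and lie in a space of dimension at most $CL^2$. A volume argument gives a uniform $\eta'$-net $m_{G_1},\dots,m_{G_J}$ on the ball, with $G_j\in\mathcal G$ and $\log J\le CL^3$.

Let $g=\eta'$ for $r\le r_0$ and $g=m^*$ otherwise, so that $\int g\,d\lambda\le\eta$. Each $G'\in\mathcal G$ has an index $j$ with $|m_{G'}-m_{G_j}|\le g$. For that index,
$$
p_{G'}\le\bar p_j:=\frac{m_{G_j}+g}{Z_{G_j}-\eta},\qquad\int\bar p_j\,d\lambda\le1+\frac1n .
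$$

Suppose that $h_Q(G',G)>\epsilon\ge2n^{-1/2}$. In $L^2(Q\otimes\lambda)$, the distance from $\bar p_j^{1/2}$ to $p_{G'}^{1/2}$ is at most $n^{-1/2}$. Its distance to $p_G^{1/2}$ is therefore at least $\epsilon/2$, and so
$$
\mathbb E(\bar p_j/p_G)^{1/2}\le1+\frac1{2n}-\frac{\epsilon^2}8 .
$$
If such a $G'$ maximizes the likelihood, then $\prod_i(\bar p_j/p_G)(r_i\mid c_i)\ge1$. By Markov's inequality and a union bound, this has probability at most $J\exp(1/2-n\epsilon^2/8)$. Take $\epsilon^2=CL^3/n$ with $C$ large. ∎

The main step is to recover the joint density from the conditional densities along rays.

**Lemma S3.** *Let $G,G'\in\mathcal G$, $\omega\in\mathcal W$ and $h_Q(G',G)\le\epsilon\le1/2$. For every $\gamma>0$,*
$$
H(f_{G'},f_G)\le C^d\epsilon^{1-\gamma}.
$$
*If $t_0=-\infty$, then also $H(f_{G'},f_G)\le C_k\,\epsilon\log^{d/4}(1/\epsilon)$.*

*Proof.* Write $m,Z,p$ and $m',Z',p'$ for the functions belonging to $G$ and $G'$. Put
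$$
A(c)=Z'(c)/Z(c),\qquad a_0=m'(0)/m(0).
$$
Both lie in $[C^{-d},C^d]$, and
$$
\sqrt{m'}-\sqrt{Am}=\sqrt{Z'}\,\big(\sqrt{p'}-\sqrt p\big).\tag{S6}
$$
Since $\sqrt m$ and $\sqrt{m'}$ are unit vectors in $L^2(\mathbb R^d)$,
$$
H(f_{G'},f_G)\le2\|\sqrt{m'}-\sqrt{a_0m}\|_{L^2}\le C^d\big(\|h\|_{L^2(\kappa)}+\|A-a_0\|_{L^2(\kappa)}\big).\tag{S7}
$$

*Step 1: extension to all directions.* Let $t_1=\max(t_0,0)$, $c_1=t_1/(1+t_1^2)^{1/2}$ and $I=(c_1,(1+c_1)/2)$. For every $k$, $c\in I$ implies $t>t_0$. Hence $Q$ has Lebesgue density at least $C^{-d}$ on $I$, and $\int_Ih^2dc\le C^d\epsilon^2$.

By (S4), choose $r_0^2\le C\{d+\log(1/\epsilon)\}$ so that all the conditional densities give mass at most $\epsilon^2$ to $r>r_0$. Define
$$
\Gamma=m'Z-mZ'=ZZ'(p'-p),\qquad w(r)=m(0,r)+m'(0,r).
$$
For $-1\le c\le1$, the ratio $(m+m')/w$ lies in $[e^{-Tr},e^{Tr}]$. So for $r\le r_0$, the quantities $\Gamma^2/w$ and $(\sqrt{p'}-\sqrt p)^2$ agree within a factor $C^de^{Tr_0}$.

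For each $r\le r_0$, apply (S2) to $c\mapsto\Gamma(c,r)/w(r)^{1/2}$. By (S5), this function is bounded by $C^de^{TRr_0}w(r)^{1/2}$ on $|c|\le R$. Square the resulting inequality and integrate over $r\le r_0$, using $\int w\,d\lambda\le C^d$. This gives
$$
\sup_{|c|\le1}h(c)^2\le2\epsilon^2+C^de^{Cr_0}\epsilon^{-2\gamma}\Big(\int_Ih^2dc+\epsilon^2\Big)\le C^d\epsilon^{2-4\gamma}.
$$
The last inequality uses $Cr_0\le2\gamma\log(1/\epsilon)+C'd$.

*Step 2: extension to the origin.* Fix $c\in[-1,1]$. The entire function $\rho\mapsto\Gamma(c,\sqrt d\rho)$ is bounded by $C^d$ on any fixed disc. The ball of radius $\sqrt d$ contains $[-1,1]^d$, so $\lambda$ has density at least 1 in the variable $\rho=r/\sqrt d$ on $[1/2,1]$. Therefore
$$
\int_{1/2}^1|\Gamma(c,\sqrt d\rho)|\,d\rho\le\int|\Gamma|\,d\lambda\le C^dh(c).
$$
By (S2) and Step 1, $|\Gamma(c,0)|\le C^d\epsilon^{1-3\gamma}$. But
$$
\Gamma(c,0)=m(0)Z(c)\{a_0-A(c)\}.
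$$
Now (S7) proves the first assertion, after renaming $\gamma$.

*Step 3: the logarithmic bound.* Let $t_0=-\infty$, and allow constants to depend on $k$. Then $Q\ge C^{-1}\kappa$, so $\|h\|_{L^2(\kappa)}\le C\epsilon$. Since $m$, $m'$ and $A$ are bounded, (S6) shows that $g=m'-Am$ has $\|g\|_{L^2}\le C\epsilon$. Put
$$
\Delta=m'-a_0m=(A-a_0)m+g,\qquad a=\|A-a_0\|_{L^2(\kappa)}.
$$
Then $\Delta(0)=0$, and the Fourier transform of $\Delta$ is bounded by $Ce^{-|\xi|^2/2}$.

Let $\Phi$ be a Schwartz function on $\mathbb R^d$ whose Fourier transform equals 1 on the unit ball. Put $B=2\sqrt{\log(1/\epsilon)}$ and $\Phi_B(z)=B^d\Phi(Bz)$. Fourier inversion gives
$$
\sup|\nabla\Delta-(\nabla\Phi_B)*\Delta|\le Ce^{-B^2/4}=C\epsilon .
$$
For $|z|\le1/B$, we have $|\nabla\Phi_B(z-z')|\le CB^{d+1}(1+B|z'|)^{-d-1}$. This bound is radial in $z'$, while $A$ depends only on the direction. Integrating the term $(A-a_0)m$ in polar coordinates, and applying Cauchy–Schwarz to the term $g$, we obtain
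$$
|\nabla\Delta(z)|\le CB(a+B^{d/2}\epsilon),\qquad|z|\le1/B.
$$
For $0<\tau\le1$, it follows that $|\Delta|\le C\tau(a+B^{d/2}\epsilon)$ on the ball of radius $\tau/B$.

On that ball $m\ge C^{-1}$. Taking root mean squares over the ball in the identity $(A-a_0)m=\Delta-g$ gives
$$
a\le C\tau(a+B^{d/2}\epsilon)+C(B/\tau)^{d/2}\epsilon .
$$
A small fixed $\tau$ yields $a\le CB^{d/2}\epsilon$, and (S7) completes the proof. ∎

Theorem 3.1 follows by applying Lemma S3 with $\epsilon^2=C(d+\log n)^3/n$ and renaming $\gamma$. If this $\epsilon$ exceeds $1/2$, the bounds hold because $H^2\le2$. ∎

### S.4 Upper bounds in Theorem 3.2 and proof of Theorem 4.1

Bounding regret by Hellinger distance goes back to Jiang and Zhang (2009). Chen and Wu (2026) do so by polynomial approximation when variances are known. We need a version for unknown variances whose constants do not depend on $k$.

**Lemma S4.** *Let $G,G'\in\mathcal G$ and $H(f_{G'},f_G)\le\epsilon\le1/2$. For every $b_0,\gamma>0$,*
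$$
\int(\delta_{G'}-\delta_G)^2m_G\,dz\le C\epsilon^2\log^7(1/\epsilon),\qquad
\int\sup_{|b|\le b_0}(M_{G'}-M_G)^2m_G\,dz\le C\epsilon^{2-\gamma}.
$$

*Proof.* Use coordinates $(x,y)$ with $y=ks^2$, in which $dz$ is a multiple of $y^{k/2-1}dx\,dy$. Put
$$
\Delta=m_{G'}-m_G,\qquad\bar m=m_{G'}+m_G,\qquad\varphi=\Delta^2/\bar m .
$$
Then $\int\varphi\,dz\le2\epsilon^2$. Translating $\varphi$ in $x$ preserves its integral. Averaging it over forward shifts in $y$ at most doubles the integral, because
$$
\frac1l\int_{(y-l)_+}^y\eta^{k/2-1}d\eta\le2y^{k/2-1}\qquad(l>0,\ k\ge1).\tag{S8}
$$

Let $\ell=\log(1/\epsilon)$ and $X=T+2S\sqrt\ell\ge1$. The region $|x|>X$ has probability at most $2\epsilon^2$, and the squared differences in the lemma are bounded. We may therefore assume $|x|\le X$. For complex shifts, (3) gives
$$
|\Delta(x+\zeta_1,y+\zeta_2)|\le\bar m(x,y)\exp\{(T+X)|\zeta_1|+|\zeta_1|^2+|\zeta_2|\}.\tag{S9}
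$$
Real shifts change $\bar m$, in either direction, by at most the same factor.

We have $D_G=-2\partial_ym_G\ge S^{-2}m_G$, $N_G=\partial_xm_G+xD_G$ and $|\delta_G|\le T$. Expand the difference $\delta_{G'}-\delta_G$ over the larger of the denominators $D_G$ and $D_{G'}$. This gives
$$
(\delta_{G'}-\delta_G)^2m_G\le C(\Delta_x^2+X^2\Delta_y^2)/\bar m .
$$
Apply (S3) to $\zeta\mapsto\Delta(x+\zeta/X,y)$ and to $\zeta\mapsto\Delta(x,y+\zeta)$. By (S9), the right side is at most
$$
CX^2\ell^6\Big[\int_0^1\{\varphi(x+\zeta/X,y)+\varphi(x,y+\zeta)\}\,d\zeta+\epsilon^2\bar m\Big].
$$
Integration and (S8) prove the first bound.

For the second bound, $M_G(b)$ is the ratio of $m_G(x+b_1,\ y-2b_1x-b_1^2-2b_2)$ to $m_G(x,y)$. This holds for every $b$, since $m_G$ is entire. Put $g(\zeta_1,\zeta_2)=\Delta(x+\zeta_1,y+X\zeta_2)$. Expanding over the larger denominator again gives
$$
\sup_{|b|\le b_0}(M_{G'}-M_G)^2m_G\le C\sup_{[-b',b']^2}g^2/\bar m(x,y),
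$$
where $b'\ge1$ depends only on $b_0$. Apply (S2) with $I=[0,1]$ in each variable, and use (S9). The right side is at most
$$
e^{CX}\epsilon^{-4\gamma}\Big[\int_{[0,1]^2}\varphi(x+\zeta_1,y+X\zeta_2)\,d\zeta+\epsilon^2\bar m\Big].
$$
Integrate, use (S8) and $e^{CX}\le C\epsilon^{-\gamma}$, and rename $\gamma$. ∎

Now apply Lemma S4 on the event in Theorem 3.1, with $\epsilon^2$ equal to the bound given there. The complementary event contributes at most $C/n$. If $\epsilon>1/2$, the desired bounds hold because the errors are bounded. Since $D_G\le m_G$, this proves the upper bounds in Theorem 3.2 and part 1 of Theorem 4.1.

For part 2 of Theorem 4.1, the map $G\mapsto f_G$ is a continuous injection from the weakly compact set $\mathcal G$ into $L^1$. Its inverse is continuous, so Theorem 3.1 gives $\hat G\to G$ weakly in probability. The likelihood of a fixed $(x,s^2)$ is positive and continuous on the parameter rectangle, so the posteriors also converge weakly in probability. The limiting distribution function of $\theta$ is continuous, which makes its convergence uniform. ∎

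### S.5 Lower bounds in Theorem 3.2

We use Le Cam's two-point method. Each construction gives two measures $\nu_\pm$ whose transforms $m_\pm=\mathcal L\nu_\pm$ have integrals bounded above and below. They generate priors with Bayes estimators $\delta_\pm$. We take $\omega_-=1$ and an even $\omega_+$ with values in $[1/2,1]$. Normalization increases the Hellinger distance by at most a constant factor, so
$$
H^2(q_+,q_-)\le C\int\frac{(\omega_+m_+-m_-)^2}{m_-}\,dz.\tag{S10}
$$
If this is at most $1/(4n)$, the two laws of the sample are within $1/2$ in total variation. For priors in $\mathcal G$, formula (4) then gives
$$
\mathcal R_{n,k}\ge C^{-1}\int(\delta_+-\delta_-)^2\min(m_+,m_-)\,dz.\tag{S11}
$$
In this section, put $v_0=S^{-2}$ and $\varrho=(1-v_0)/2$.

**Part 1.** We truncate the nonidentified family (S1). Take $u_0=\min(1,T/S)$ and $a=\varrho d$, and scale the measures so that $\int\mathcal L\nu_0\,dz=1$.

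Under the density proportional to $(v_0+\xi^2)^{-d/2}\xi^{a-1}$, the variable $Y=\xi^2/(v_0+\xi^2)$ has the $\mathrm{Beta}(\varrho d/2,(1-\varrho)d/2)$ law. Its representation by gamma variables and Chernoff's bound give
$$
\mathbb P(Y\notin[\varrho/2,2\varrho])\le Ce^{-d/C}.
$$
The complementary probability is positive for each $d$ and tends to 1, so it is bounded below uniformly in $d$. The remaining factor $e^{u^2/(2v)}$ in the generated prior lies in $[1,\sqrt e]$.

Let $\nu_-$, $\nu_+$ and $\nu_*$ be the restrictions of $\nu_0$, $\nu_\epsilon$ and $\nu^{(0)}$ to $\{\varrho/2\le Y\le2\varrho\}$. On this set $v_0\le v\le1$ and $|\theta|\le u_0S/2\le T$, so the priors generated by $\nu_\pm$ lie in $\mathcal G$. Put $m_*=\mathcal L\nu_*$ and $\omega_+=1/(1+\epsilon\psi)$. Then
$$
|\omega_+m_+-m_-|\le\epsilon|m_*-\psi m_-|\le\epsilon\min\{m_-,\ \mathcal L\nu_0-m_-\}.
$$
The bound by $m_-$ holds because $m_*$ and $\psi m_-$ both lie in $[0,m_-]$. For the other bound, (S1) gives
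$$
m_*-\psi m_-=\psi(\mathcal L\nu_0-m_-)-(\mathcal L\nu^{(0)}-m_*),
$$
and both terms on the right lie in $[0,\mathcal L\nu_0-m_-]$. Thus (S10) is at most $C\epsilon^2e^{-d/C}$, and we may take $\epsilon^2=\min\{1,e^{d/C}/(4Cn)\}$.

Let $N_-$ and $D_-$ be the integrals of Section 3.1 for $\nu_-$, and let $D_*$ be the denominator integral for $\nu_*$. They integrate
$$
2u_0\xi\sinh(u_0\xi x),\qquad v\{1+2\cosh(u_0\xi x)\},\qquad v
$$
against one common measure. That measure is supported on a compact interval of positive $\xi$ which does not depend on $d$. For $1\le x\le2$, the three integrals are therefore comparable, uniformly in $r$ and $d$. Hence
$$
\delta_--\delta_+=\frac{\epsilon N_-D_*}{D_-(D_-+\epsilon D_*)}\ge C^{-1}\epsilon .
$$
Every prior in $\mathcal G$ gives $\{1\le x\le2\}$ probability at least $C^{-1}$, and $m_+\ge m_-$. Now (S11) proves part 1.

**Part 2.** Constants may now depend on $k$. Since $\mathcal R_{n,k}$ is nonincreasing in $n$, we may assume that $n$ is large. Let $m_0=e^{-v_0r^2/2}$ be the transform of the unit mass at $(0,v_0)$. We approximate $c^2m_0$ by the transform of a signed measure supported in the parameter set.

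Put $\ell=\lfloor\log n/(20d\log9)\rfloor$ and $a=n^{-1/40}$. With $U_{\ell-1}$ the Chebyshev polynomial of the second kind, define
$$
\Pi(\zeta)=\{U_{\ell-1}(\sqrt\zeta)/\ell\}^{2d}=\sum_{j=0}^{d\ell}\pi_j\zeta^j,\qquad
V(r)=\Pi\big(e^{-\varrho r^2/(d\ell)}\big).
$$
Then $\Pi(1)=1$, and the Chebyshev recurrence gives $\sum_j|\pi_j|\le9^{d\ell}$. The identity $U_{\ell-1}(\cos\phi)=\sin(\ell\phi)/\sin\phi$ shows that $0\le\Pi(\zeta)\le\min[1,\{\ell^2(1-\zeta)\}^{-d}]$ on $[0,1]$. Consequently $0\le V\le1$, and
$$
V(r)\le C\big[\min\{1,(\ell r^2)^{-d}\}+\ell^{-2d}\big],\qquad\int V^2m_0\,dz\le C\ell^{-d/2}.\tag{S12}
$$
Also,
$$
\frac{1-V(r)}{r^2}=\sum_j\pi_j\int_0^{j\varrho/(d\ell)}e^{-\tau r^2}d\tau .
$$
There is therefore a signed measure $\mu$ on $\{-a,0,a\}\times[v_0,1]$ with
$$
\mathcal L\mu=m_0\,\frac{2\{\cosh(ax)-1\}}{a^2}\,\frac{1-V(r)}{r^2},\qquad
\|\mu\|\le4a^{-2}9^{d\ell}\le4n^{1/10},
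$$
where $\|\mu\|$ is its total variation. Write $\mu=\mu_+-\mu_-$ for its Jordan decomposition. Then
$$
|\mathcal L\mu-c^2m_0|\le m_0\big(V+a^2x^2e^{|x|}\big),\qquad
\mathcal L\mu_\pm\le\|\mu\|e^{|x|}m_0 .
$$

Set $\epsilon=\epsilon_0\ell^{d/4}n^{-1/2}$, where $\epsilon_0$ is a small constant. Let $\nu_\pm$ be the unit mass at $(0,v_0)$ plus $\epsilon\mu_\pm$, and let $\omega_+=1/(1+\epsilon c^2)$. The generated priors lie in $\mathcal G$ for large $n$, and
$$
m_+-(1+\epsilon c^2)m_-=\epsilon(\mathcal L\mu-c^2m_0)-\epsilon^2c^2\mathcal L\mu_- .
$$
Since $m_-\ge m_0$, (S10) and (S12) give
$$
H^2(q_+,q_-)\le C\epsilon^2\big(\ell^{-d/2}+a^4+\epsilon^2\|\mu\|^2\big)\le\frac{C\epsilon_0^2}n\le\frac1{4n}.
$$

Uniformly on the compact set $\{x\ge1,\ r\le2\}$,
$$
\delta_\pm=\frac{\epsilon}{v_0m_0}\int u\,e^{ux-vr^2/2}d\mu_\pm+O(\epsilon^2\|\mu\|^2).
$$
Because $\epsilon\|\mu\|^2\to0$, subtraction yields
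$$
\delta_+-\delta_-=\epsilon\,\frac{2\sinh(ax)}{a}\,\frac{1-V(r)}{v_0r^2}+o(\epsilon)
=\epsilon\Big\{\frac{2x}{v_0r^2}+o(1)\Big\}.
$$
By (S11), $\mathcal R_{n,k}\ge C^{-1}\epsilon^2$, which proves part 2. ∎

### S.6 Proof of Theorem 4.2

Constants may depend on $k$, $\alpha$, $\beta$ and $A_0$. For even $\omega\in\mathcal W$, the integral $\int\omega\,d\kappa$ is bounded below. So is $\bar\omega$, for every prior, because the two-sided $t$-test is unbiased.

**Upper bounds.** Extend $m_G(c,r)$ to negative $r$ by (3), so that $m_G(c,-r)=m_G(-c,r)$. As a function of $r\in\mathbb R$, it is a mixture of Gaussian curves, and its Fourier transform is bounded by $\mathbb E(\sigma^{-k}e^{-\sigma^2\xi^2/2})$. Fourier inversion gives, uniformly in $c$,
$$
\Big|\int_{\mathbb R}BK(Br)m_G(c,r)\,dr-m_G(0)\Big|\le C\eta_B,\qquad
\eta_B=\mathbb E\big(\sigma^{-d}e^{-\sigma^2B^2/2}\big).
$$
Let $g$ be an even function of $c$ with $|g|\le1$. Pairing $c$ with $-c$ gives
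$$
\mathbb E\{B^dW_1g(c_1)\}=\frac{|\mathbb S^{d-1}|}{2\bar\omega}\,m_G(0)\int g\,\omega\,d\kappa+O(\eta_B).\tag{S13}
$$
Since $m_G\le\mathbb E\sigma^{-d}$, rescaling also gives $\mathbb E(B^dW_1)^2\le CB^d$.

Apply these facts with $g=1$ and $g=I(P\le\alpha)$. After multiplication by $B^d/n$, the denominator and numerator of $\hat\Omega$ estimate the leading terms in (S13) with mean squared error at most $C(\eta_B^2+B^d/n)$. The ratio of the numerator's target to the denominator's target is $\Omega(\alpha)$, and the latter target is bounded below.

When the denominator exceeds half its target, the error of $\hat\Omega$ is at most a constant times the sum of the two errors. Otherwise the same is true because $\hat\Omega\in[0,1]$. Hence
$$
\mathbb E\{\hat\Omega(\alpha)-\Omega(\alpha)\}^2\le C(\eta_B^2+B^d/n).
$$
On $\mathcal G$ we have $\eta_B\le e^{-B^2/2}$, and on $\mathcal G_\beta$ we have $\eta_B\le CB^{d-\beta}$. The stated choices of $B$ give the upper bounds in parts 1 and 2.

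**Lower bound over $\mathcal G$.** Use the two pairs from part 2 of Section S.5. They have $\Omega_-(\alpha)=\alpha$ and
$$
\Omega_+(\alpha)=\alpha-\epsilon\operatorname{Cov}_\kappa\{c^2,I(P\le\alpha)\}+O(\epsilon^2).\tag{S14}
$$
The covariance is positive, because $\{P\le\alpha\}$ is an upper level set of $c^2$. The two-point method gives a lower bound of order $\epsilon^2\asymp(\log n)^{d/2}/n$.

**Lower bound over $\mathcal G_\beta$.** Put $B=n^{1/(2\beta-d)}$ and $\epsilon=\epsilon_0B^{d-\beta}$. Consider the measure $d\xi/(2|\xi|)$ on $B^{-d}\le|\xi|\le B$, whose mass is $\Lambda=(d+1)\log B$. Let $\mu_+$ and $\mu_-$ be its images under $\xi\mapsto(\xi,\xi^2)$ and $\xi\mapsto(0,\xi^2)$. Let $\nu_\pm$ be the translate by $(0,1)$ of $\sum_{j\ge0}\epsilon^j\mu_\pm^{*j}/j!$. Then
$$
m_\pm=\exp\big(-r^2/2+\epsilon\mathcal L\mu_\pm\big),\qquad
0\le\epsilon\mathcal L\mu_\pm\le\sqrt e\,\epsilon\Lambda\to0 .
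$$

On the $j$th term of the series, $v=1+\sum_{i\le j}\xi_i^2$ and $u^2/v\le j$. The integral of $|\xi|^{\beta-d}$ is at most $CB^{\beta-d}$. Therefore
$$
\int v^{(\beta-d)/2}e^{u^2/(2v)}d\nu_\pm
\le1+\sum_{j\ge1}\frac{(\sqrt e\,\epsilon\Lambda)^j}{j!}(j+1)^{(\beta-d)/2}\Big(1+\frac{CjB^{\beta-d}}\Lambda\Big)
\le1+C\epsilon_0 .
$$
The normalizing integral $\int v^{-d/2}e^{u^2/(2v)}d\nu_\pm$ is at least 1. The generated priors thus satisfy $\mathbb E\sigma^{-\beta}\le1+C\epsilon_0$, and the formula for $m_\pm$ shows that $m_G(0)\to(2\pi)^{-d/2}$. They belong to $\mathcal G_\beta$ for small $\epsilon_0$ and large $n$.

Define
$$
\psi(c)=\int_0^\infty\{\cosh(c\xi)-1\}e^{-\xi^2/2}\,\frac{d\xi}\xi,\qquad\omega_+=e^{-\epsilon\psi}.
$$
The function $\psi$ is bounded and strictly increasing in $|c|$. The difference $\mathcal L\mu_+-\mathcal L\mu_-$ is the same integral restricted to $[rB^{-d},rB]$, so
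$$
|\mathcal L\mu_+-\mathcal L\mu_--\psi|\le C\big(r^2B^{-2d}+e^{-B^2r^2/4}\big).
$$
By (S10), $H^2(q_+,q_-)\le C\epsilon^2B^{-d}=C\epsilon_0^2/n$. The expansion (S14) holds with $\psi$ in place of $c^2$, and the covariance is again positive. The resulting lower bound has order $\epsilon^2\asymp n^{-2(\beta-d)/(2\beta-d)}$.

**Limit law.** Take $g=I(P\le\alpha)-\Omega(\alpha)$, so that $\int g\,\omega\,d\kappa=0$. With $B=\log n$, the quantity $\eta_B$ decays faster than any power of $n$. By (S13), the mean of $\sum_iW_ig(c_i)$ tends to zero.

Rescaling and dominated convergence give a constant $a_*>0$ such that
$$
B^d\,\mathbb EW_1^2\to a_*\int\omega\,d\kappa,\qquad
B^d\,\mathbb E\{W_1^2g(c_1)^2\}\to a_*\int g^2\omega\,d\kappa .
$$
The ratio of the second limit to the first is $\Omega(\alpha)\{1-\Omega(\alpha)\}$. The weights are uniformly bounded and $nB^{-d}\to\infty$. Lindeberg's theorem for the numerator and Chebyshev's inequality for the denominator therefore give
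$$
\frac{\sum_iW_ig(c_i)}{(\sum_iW_i^2)^{1/2}}\Longrightarrow N\big(0,\ \Omega(\alpha)\{1-\Omega(\alpha)\}\big).
$$
With probability tending to one, $\sum_iW_i>0$ and the truncation of $\hat\Omega$ is inactive. The left side then equals $\hat n^{1/2}\{\hat\Omega(\alpha)-\Omega(\alpha)\}$. ∎
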